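\documentclass[preprint,3p,10pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\supE}{\sup_{\theta_n\in\mathcal{E}_n}}
\DeclareMathOperator{\sign}{sign}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A uniform $L^1$ law of large numbers, with rates, for measurable functions of i.i.d.\ random variables translated by an estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lafaye de Micheaux and Ouimet proved a uniform $L^1$ law of large numbers for averages of $h(X_i-\theta_n)$, where $\theta_n$ is a consistent estimator and $h$ may be unbounded at $0$. Under weaker assumptions, we show that the error in this law is asymptotically equal to the largest absolute summand divided by $n$, which gives a necessary and sufficient condition for the law. If the observations have a bounded density and the estimator is a $1$-Lipschitz function of the sample, neither regularity of $h$ nor a density bound for the residuals is needed. The Lipschitz constant $1$ cannot be increased in our theorem. If the Fisher information is finite, we also obtain the same rates as for a known parameter, and a first-order expansion for square-integrable $h$, even when $h$ is unbounded on every interval.
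\end{abstract}

\begin{keyword}
uniform law of large numbers \sep estimated parameter \sep rate of convergence \sep M-estimators \sep integration by parts
\MSC[2020]{60F25 \sep 62E20}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Given i.i.d.\ real random variables $X_1,X_2,\ldots$ and a Borel function $h:\R\to\R$, write
\begin{equation*}
S_n(t)=\frac1n\sum_{i=1}^n h(X_i-t),\qquad H(t)=\EE[h(X_1-t)],\qquad M_n(t)=\frac1n\max_{i\le n}|h(X_i-t)|.
\end{equation*}
Let $\theta_n^\star$ estimate a parameter $\theta\in\R$ consistently, and put $\theta_{n,v}=\theta+v(\theta_n^\star-\theta)$ for $v\in[0,1]$. If a statistic has derivative $S_n$, then replacing $\theta$ by $\theta_n^\star$ changes it by $(\theta_n^\star-\theta)\int_0^1S_n(\theta_{n,v})\,dv$. This raises the question of when, and how fast,
\begin{equation}\label{eq:law}
\sup_{v\in[0,1]}\EE\big|S_n(\theta_{n,v})-H(\theta)\big|\longrightarrow0.
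\end{equation}

The classical uniform laws of large numbers, such as \citet[Theorem 16(a)]{Ferguson} or \citet[Section 2.4]{vdVW96}, need an integrable envelope for the translates of $h$. There is usually none when $h$ has a pole. \citet[Theorem 2.6]{LO} proved \eqref{eq:law} for functions with a pole at $0$; their summands correspond to the convention $h(0)=0$. They require $h$ to be almost surely continuous, locally bounded away from $0$, and absolutely continuous with $|h|$ monotone in the tails. They also require a uniformly bounded density for $X_1-\theta_{n,v}$ near $0$, and exponential-type tails for the estimator given $X_1$. No rate is obtained.

The finer question of expanding $S_n(\theta_n^\star)$ to order $n^{-1/2}$ has been studied under conditions on local suprema of the summands \citep{Randles}, Donsker conditions \citep{vdVW07}, or leave-one-out stability of the summands \citep{CSA}; see also \citet{Pierce}. Such conditions restrict the oscillations of $h$. In exponential families one can instead condition on a sufficient statistic \citep{Holst}.

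We place the regularity on the estimator. Call a function $\tau$ \emph{nonexpansive} on $G\subseteq\R^n$ if $|\tau(x)-\tau(y)|\le|x-y|$ for all $x,y\in G$, where $|\cdot|$ is the Euclidean norm. Means, quantiles and monotone M-estimators have this property on all of $\R^n$. For nonexpansive estimators, and under integrability conditions alone on $h$, the main result (Theorem \ref{thm:main}) states that
\begin{equation}\label{eq:intro.main}
\sup_{v\in[0,1]}\EE\Big|\,\big|S_n(\theta_{n,v})-H(\theta)\big|-M_n(\theta_{n,v})\Big|=
\begin{cases}
o(n^{1/p-1}),&\text{if $|h|^p$ is integrable, }1\le p<2,\\
O(n^{-1/2}),&\text{if $h^2$ is integrable.}
\end{cases}
\end{equation}
Integrability refers to weights defined in Section \ref{sec:main}, and a mild condition controls the event that $\theta_n^\star$ is far from $\theta$. For $p=1$ we assume that $X_1$ has a bounded density. For $p>1$ we assume finite Fisher information and a mean squared error of order $1/n$.

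Thus \eqref{eq:law} holds \emph{if and only if} $\sup_v\EE M_n(\theta_{n,v})\to0$. For $p=2$ we also identify the term of order $n^{-1/2}$. The case $p=1$ is proved for a wider class of estimators, and contains the theorem of \citet{LO}. In Section \ref{sec:examples} we evaluate the error in their example, the median of a Laplace sample. It turns out that the conclusion stated there needs a correction for odd $n$.

The rates come from a second moment identity for divergences. In the Gaussian case it is the isometry of the Skorokhod integral \citep[Section 1.3]{Nualart}, used in statistics by \citet{Stein} and \citet{BZ}. We apply it to a primitive of $h$, so that $h$ is never differentiated. The special role of one observation near a pole is familiar from leave-one-out likelihoods \citep{PW}, and error bounds led by the largest summand are known for sample covariance matrices \citep{Tikhomirov}.

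\section{A uniform \texorpdfstring{$L^1$}{L1} law of large numbers with rates}\label{sec:main}

Assumptions on the observations, on $h$ and on the estimators are labelled $(X.k)$, $(H.k)$ and $(E.k)$; the numbering is independent of that in \citet{LO}. Fix $\gamma\in(0,\infty)$. For each $n$, let $\mathcal E_n$ be a nonempty family of Borel functions of $X=(X_1,\ldots,X_n)$, for instance $\{\theta_{n,v}\}_{v\in[0,1]}$. Let $G_n\subseteq\R^n$ be a Borel set, identified with the event $\{X\in G_n\}$. Assumptions involving $n$ are needed only for large $n$. The probability space is complete, $\|\cdot\|_p$ is the norm of $L^p(\PP)$, and \emph{in all proofs we take $\theta=0$}. For a Borel function $q$, put $F_q(x)=\sup_{|t|\le\gamma}|q(x-t)|$.

If $I\subseteq\{1,\ldots,n\}$ has at most one element and $a\in\R$, the triangle inequality gives
\begin{equation}\label{eq:one.term}
\Big|\,|S_n(t)-a|-M_n(t)\Big|\le\Big|\frac1n\sum_{i\notin I}h(X_i-t)-a\Big|+\frac1n\max_{i\notin I}|h(X_i-t)|.
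\end{equation}
It is therefore enough to control all the residuals but one. We first treat such control as an assumption.

\begin{proposition}\label{prop:L1}
Let $O\subseteq\R$ be open and let $g:\R\to[0,\infty)$ be locally integrable. Assume:
\begin{description}
\item[(E.1)] $\PP(G_n)\to1$, every $\theta_n\in\mathcal E_n$ satisfies $|\theta_n-\theta|\le\gamma$ on $G_n$, and $\supE\PP(|\theta_n-\theta|>\varepsilon)\to0$ for all $\varepsilon>0$.
\item[(E.2)] For every $\theta_n\in\mathcal E_n$ there is a random set $I$ of at most one index such that, for all Borel $\phi\ge0$ vanishing outside $O$,
\begin{equation*}
\EE\Big[\ind_{G_n}\frac1n\sum_{i\notin I}\phi(X_i-\theta_n)\Big]\le\int\phi\,g.
\end{equation*}
\end{description}
Suppose that $h=h_0+h_1$ for Borel functions such that:
\begin{description}
\item[(H.1)] $\EE F_{h_0}(X_1-\theta)<\infty$. If $O\ne\R$, then $h_0$ is also almost surely continuous at $X_1-\theta$.
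\item[(H.2)] $h_1$ vanishes outside $O$, and $\int|h_1|\,g+\EE|h_1(X_1-\theta)|<\infty$.
\end{description}
Then
\begin{equation*}
\supE\EE\Big[\ind_{G_n}\Big|\,|S_n(\theta_n)-H(\theta)|-M_n(\theta_n)\Big|\Big]\longrightarrow0.
\end{equation*}
\end{proposition}

\begin{proof}
For a Borel function $q$, define
\begin{equation*}
\Delta_n(q)=\frac1n\sum_{i=1}^n\big|\ind_{\{i\notin I\}}q(X_i-\theta_n)-q(X_i)\big|,\qquad
N(q)=\limsup_{n\to\infty}\supE\EE[\ind_{G_n}\Delta_n(q)].
\end{equation*}
The functional $N$ is subadditive, and $N(q)\le2\EE F_q(X_1)$. We show that $N(h)=0$.

Suppose first that $\EE F_q(X_1)<\infty$ and that $q$ is almost surely continuous at $X_1$. For $0<\delta\le\gamma$ we have, on $G_n$,
\begin{equation*}
\Delta_n(q)\le\frac1n\sum_{i=1}^n\sup_{|t|\le\delta}|q(X_i-t)-q(X_i)|+\ind_{\{|\theta_n|>\delta\}}\frac2n\sum_{i=1}^nF_q(X_i)+\frac1n\max_{i\le n}F_q(X_i).
\end{equation*}
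Averages of i.i.d.\ integrable variables are uniformly integrable, and the maximum of $n$ such variables has mean $o(n)$. By $(E.1)$, the last two terms thus tend to $0$ in mean, uniformly on $\mathcal E_n$. Letting $\delta\to0$ and using dominated convergence gives $N(q)=0$.

In particular, $N(q)=0$ for $q\in C_c(O)$. For such $q$, $(E.2)$ gives
\begin{equation*}
N(h_1)\le N(h_1-q)\le\int|h_1-q|\,g+\EE|(h_1-q)(X_1)|.
\end{equation*}
Since $C_c(O)$ is dense in $L^1$ of any locally finite Borel measure on $O$, we get $N(h_1)=0$.

If $O\ne\R$, the first step gives $N(h_0)=0$. If $O=\R$, the function $q_K(x)=h_0(x)\ind_{\{|x|\le K,\,|h_0(x)|\le K\}}$ satisfies $(H.2)$, so $N(q_K)=0$. Hence
\begin{equation*}
N(h_0)\le2\EE F_{h_0-q_K}(X_1)\le2\EE\big[F_{h_0}(X_1)\ind_{\{F_{h_0}(X_1)>K\text{ or }|X_1|>K-\gamma\}}\big],
\end{equation*}
which tends to $0$ as $K\to\infty$. Thus $N(h)=0$ in both cases.

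Finally, with $t=\theta_n$ and $a=H(0)$, the right side of \eqref{eq:one.term} is at most $2\Delta_n(h)+|S_n(0)-H(0)|+M_n(0)$. The last two terms tend to $0$ in $L^1$ because $\EE|h(X_1)|<\infty$.
\end{proof}

Allowing one exceptional index matters: with it, $(E.2)$ holds for every nonexpansive estimator. The next two lemmas are non-asymptotic, and are stated for $\theta=0$.

\begin{lemma}\label{lem:first}
Assume:
\begin{description}
\item[(X.1)] $X_1-\theta$ has a bounded density $f$.
\end{description}
Let $\theta=0$, put $f^*(y)=\sup_{|t|\le\gamma}f(y+t)$, and let $\tau:\R^n\to[-\gamma,\gamma]$ be nonexpansive. Define, almost surely,
\begin{equation*}
r_i=X_i-\tau(X),\qquad w_i=\partial_i\tau(X),\qquad I=\{i:w_i>3/4\}.
\end{equation*}
Then $\sum_iw_i^2\le1$, the set $I$ has at most one element, and for all Borel $\phi\ge0$,
\begin{equation}\label{eq:first}
\EE[(1-w_i)\phi(r_i)]\le\int\phi f^*,\qquad \EE\sum_{i\notin I}\phi(r_i)\le4n\int\phi f^*.
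\end{equation}
If $\tau$ has Lipschitz constant $c<1$, then
\begin{equation}\label{eq:first.c}
\EE\sum_{i=1}^n\phi(r_i)\le\frac n{1-c}\int\phi f^*.
\end{equation}
The same statements hold for unbounded $\tau$, with $f^*$ replaced by the constant $\sup f$.
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\tau$ is differentiable almost everywhere, with $|\nabla\tau|\le1$. Since $2(3/4)^2>1$, the set $I$ has at most one element. Fix all coordinates except $x_i$. The map $\rho:x_i\mapsto x_i-\tau(x)$ is nondecreasing and Lipschitz, and $f(x_i)\le f^*(\rho(x_i))$. A change of variables gives
\begin{equation*}
\int\rho'(x_i)\phi(\rho(x_i))f(x_i)\,dx_i\le\int\rho'(x_i)\,(\phi f^*)(\rho(x_i))\,dx_i\le\int\phi f^*.
\end{equation*}
Integrating over the other coordinates proves the first inequality. The others follow because $1-w_i\ge1/4$ for $i\notin I$, and $1-w_i\ge1-c$ for all $i$ when the Lipschitz constant is $c$. Boundedness of $\tau$ was used only to compare $f$ with $f^*$.
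\end{proof}

The rates require cancellation between the summands. The following inequality provides it, and is the key step of the paper.

\begin{lemma}\label{lem:second}
Assume:
\begin{description}
\item[(X.2)] $X_1-\theta$ has a locally absolutely continuous density $f$, and $J=\int\ell^2f<\infty$, where $\ell=(f'/f)\ind_{\{f>0\}}$.
\end{description}
Then $(X.1)$ holds, and the weight
\begin{equation*}
\omega(y)=f^*(y)+\gamma\int_{-\gamma}^{\gamma}(\ell^2f)(y+t)\,dt
\end{equation*}
is bounded and integrable. Let $p\in[1,2]$ and assume:
\begin{description}
\item[(H.3)] $\|h\|_{p,\omega}=\big(\int|h|^p\omega\big)^{1/p}<\infty$.
\end{description}
With $\theta=0$, and with $\tau:\R^n\to[-\gamma,\gamma]$, $r_i$ and $I$ as in Lemma \ref{lem:first}, put
\begin{equation*}
R_n(h)=\sum_{i\notin I}h(r_i)-\sum_{i=1}^nh(X_i)-n\big(H(\tau(X))-H(0)\big).
\end{equation*}
Then
\begin{equation}\label{eq:second}
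\|R_n(h)\|_p\le8\,n^{1/p}\,\|h\|_{p,\omega}.
\end{equation}
\end{lemma}

\begin{proof}
We have $f'=\ell f$ almost everywhere, so $\int|f'|\le\sqrt J$. Thus $f$ is bounded and tends to $0$ at $\pm\infty$. Also $f^*(y)\le f(y)+\int_{-\gamma}^\gamma|f'(y+t)|\,dt$, and the assertions about $\omega$ follow. For $|t|\le\gamma$ we have $|H(t)|\le\|h\|_{1,\omega}$. If $\|h\|_{2,\omega}<\infty$, then $H(t)=\int h(y)f(y+t)\,dy$, Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:H}
H(t)-H(0)=\int_0^t\EE[\ell(X_1)h(X_1-s)]\,ds,\qquad|H(t)-H(0)|\le|t|\sqrt J\,\|h\|_{2,\omega}.
\end{equation}

\emph{Step 1: reduction.} By \eqref{eq:first}, $\|R_n(h)\|_1\le(4+1+2)\,n\|h\|_{1,\omega}$, also for complex $h$. A bound for $p=2$ extends to complex $h$ by separating real and imaginary parts. As $R_n$ is linear, the Riesz--Thorin theorem reduces \eqref{eq:second} to the case of $p=2$ and real $h$. For fixed $n$, \eqref{eq:first} also shows that $R_n$ is continuous from $L^2(\omega)$ to $L^2(\PP)$. We may therefore assume that $h\in C_c(\R)$. Write $A=\|h\|_{2,\omega}$.

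\emph{Step 2: integration by parts.} For bounded Lipschitz $a:\R^n\to\R$, let $D_ia=\partial_ia+\ell(x_i)a$. For two such functions, evaluated at $X$,
\begin{equation}\label{eq:isometry}
\EE[D_ia\,D_jb]=\EE[\partial_ja\,\partial_ib],\qquad i\ne j.
\end{equation}
Indeed, suppose that $a$ and $b$ are smooth with bounded derivatives. Since $\partial_i$ commutes with $D_j$, integrating by parts in $x_i$ and then in $x_j$ gives
\begin{equation*}
\EE[D_ia\,D_jb]=-\EE[a\,D_j\partial_ib]=\EE[\partial_ja\,\partial_ib].
\end{equation*}
In general, mollify $a$ and $b$. The functions and their first derivatives converge boundedly and almost everywhere. As $(1+|\ell(X_i)|)(1+|\ell(X_j)|)$ is integrable, \eqref{eq:isometry} passes to the limit.

\emph{Step 3: the vector field.} Let $Q$ be a primitive of $h$, and set
\begin{equation*}
u_i(x)=Q(x_i)-Q(x_i-\tau(x))=\int_0^{\tau(x)}h(x_i-s)\,ds.
\end{equation*}
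These functions are bounded and Lipschitz. Almost surely,
\begin{equation}\label{eq:derivatives}
D_iu_i=h(X_i)-(1-w_i)h(r_i)+\ell(X_i)u_i,\qquad\partial_ju_i=w_jh(r_i)\quad(j\ne i).
\end{equation}
We have $\|h(X_i)\|_2\le A$. Since $(1-w_i)^2\le2(1-w_i)$, \eqref{eq:first} gives $\|(1-w_i)h(r_i)\|_2\le\sqrt2A$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:score}
\EE[\ell(X_i)^2u_i^2]\le\gamma\int_{-\gamma}^\gamma\EE[\ell(X_1)^2h(X_1-s)^2]\,ds\le A^2.
\end{equation}
Hence $\EE(D_iu_i)^2\le(2+\sqrt2)^2A^2\le12A^2$. For the off-diagonal terms,
\begin{equation*}
\sum_{i\ne j}\partial_ju_i\,\partial_iu_j\le\sum_{i\ne j}(\partial_ju_i)^2=\sum_ih(r_i)^2\sum_{j\ne i}w_j^2\le\sum_i(1-w_i^2)h(r_i)^2\le2\sum_i(1-w_i)h(r_i)^2.
\end{equation*}
The last sum carries exactly the weights that appear in \eqref{eq:first}. Together with \eqref{eq:isometry}, this yields
\begin{equation}\label{eq:divergence}
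\EE\Big(\sum_iD_iu_i\Big)^2\le12nA^2+2nA^2\le16nA^2.
\end{equation}

\emph{Step 4: conclusion.} Put $Z(s)=\sum_i\big(\ell(X_i)h(X_i-s)-\EE[\ell(X_1)h(X_1-s)]\big)$. By \eqref{eq:H},
\begin{equation*}
\sum_i\ell(X_i)u_i=n\big(H(\tau)-H(0)\big)+\int_0^\tau Z(s)\,ds.
\end{equation*}
Summing the first identity in \eqref{eq:derivatives} therefore gives
\begin{equation*}
R_n(h)=-\sum_iD_iu_i+\int_0^\tau Z(s)\,ds+\sum_{i\notin I}w_ih(r_i)-\sum_{i\in I}(1-w_i)h(r_i).
\end{equation*}
We bound the second moments of these four terms.
\begin{itemize}
\item The first is at most $16nA^2$, by \eqref{eq:divergence}.
\item The second is at most $\gamma\int_{-\gamma}^\gamma\EE Z(s)^2\,ds\le nA^2$, by independence and \eqref{eq:score}.
\item The third is at most $\EE\sum_{i\notin I}h(r_i)^2\le4nA^2$, because $\sum_iw_i^2\le1$.
\item The fourth is at most $\EE\sum_i(1-w_i)h(r_i)^2\le nA^2$, because $I$ has at most one element and $0\le1-w_i\le1$ on $I$.
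\end{itemize}
Thus $\|R_n(h)\|_2\le(4+1+2+1)\sqrt nA$.
\end{proof}

It remains to control the complement of $G_n$. Let
\begin{equation*}
B_n(t)=\frac1n\sum_{i=1}^n|h(X_i-t)|-M_n(t).
\end{equation*}
Isolating the largest summand shows that, for all $a\in\R$,
\begin{equation}\label{eq:off}
\big|\,|S_n(t)-a|-M_n(t)\big|\le|a|+B_n(t).
\end{equation}
The next lemma bounds $B_n$ using only unconditional moments of the estimator.

\begin{lemma}\label{lem:tail}
Assume $(X.1)$ and let $p\in[1,2]$. Let $\theta_n^\star$ be nonexpansive on $\R^n$, and take $\mathcal E_n=\{\theta_{n,v}\}_{v\in[0,1]}$ and $G_n=\{|\theta_n^\star-\theta|\le\gamma\}$. Suppose that $|h(x)|\le\phi(x)+C(1+|x|^k)$ for all $x$, where $0\le\phi\in L^p(\R)$, and that one of the following holds:
\begin{itemize}
\item[(i)] $p=1$, $k>0$, $\EE|X_1|^k<\infty$ and $\EE|\theta_n^\star-\theta|^k\to0$;
\item[(ii)] $k=1$, $\EE X_1^2<\infty$ and $\EE(\theta_n^\star-\theta)^2=O(1/n)$.
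\end{itemize}
Then $(E.1)$ holds, and so does
\begin{description}
\item[(E.3)] $\supE\EE\big[\ind_{G_n^c}\big(1+B_n(\theta_n)\big)\big]=o(n^{1/p-1})$.
\end{description}
If the Lipschitz constants of the $\theta_n^\star$ are at most $c<1$, then also $\supE\EE[\ind_{G_n^c}M_n(\theta_n)]=o(n^{1/p-1})$.
\end{lemma}

\begin{proof}
Markov's inequality gives $(E.1)$. Apply the unbounded version of Lemma \ref{lem:first} to $\tau=v\theta_n^\star$. We have $nB_n(\tau)\le\sum_{i\notin I}|h(r_i)|$, and for $y>0$,
\begin{equation*}
\EE\Big[\ind_{G_n^c}\frac1n\sum_{i\notin I}\phi(r_i)\Big]\le y\,\PP(G_n^c)+4(\sup f)\,y^{1-p}\int_{\{\phi>y\}}\phi^p.
\end{equation*}
The left side is $o(n^{1/p-1})$ uniformly in $v$. In case (i), let $n\to\infty$ and then $y\to\infty$. In case (ii), use $\PP(G_n^c)=O(1/n)$ and take $y=\varepsilon n^{1/p}$ with $\varepsilon$ arbitrarily small.

The remaining contribution is at most a constant times $\EE[\ind_{G_n^c}(1+n^{-1}\sum_i|X_i|^k+|\theta_n^\star|^k)]$. In case (i), this tends to $0$ by uniform integrability. In case (ii), centering the average and applying the Cauchy--Schwarz inequality bounds it by $O(\PP(G_n^c))+\PP(G_n^c)^{1/2}O(n^{-1/2})=O(1/n)$. If $c<1$, repeat the argument with \eqref{eq:first.c} and the sum over all $i$.
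\end{proof}

These ingredients combine into our main theorem.

\begin{theorem}\label{thm:main}
Assume $(E.1)$, and consider the further conditions:
\begin{description}
\item[(E.4)] Every $\theta_n\in\mathcal E_n$ is nonexpansive on $G_n$.
\item[(E.5)] $\supE\EE(\theta_n-\theta)^2=O(1/n)$.
\end{description}

\noindent\textbf{(a)} Let $p=1$, and assume $(E.2)$, $(E.3)$, $(H.1)$ and $(H.2)$. Then
\begin{equation}\label{eq:main}
\supE\EE\Big|\,|S_n(\theta_n)-H(\theta)|-M_n(\theta_n)\Big|=o(n^{1/p-1}).
\end{equation}
In particular,
\begin{equation}\label{eq:iff}
\supE\EE|S_n(\theta_n)-H(\theta)|\to0\quad\Longleftrightarrow\quad\supE\EE M_n(\theta_n)\to0.
\end{equation}
Under $(X.1)$ and $(E.4)$, condition $(E.2)$ holds automatically with $O=\R$ and $g=4f^*$, so no continuity of $h$ is required.

\smallskip
\noindent\textbf{(b)} Let $1<p\le2$, and assume $(X.2)$, $(H.3)$ and $(E.4)$. Then
\begin{equation}\label{eq:local}
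\supE\Big\|\ind_{G_n}\Big(\big|S_n(\theta_n)-S_n(\theta)-H(\theta_n)+H(\theta)\big|-M_n(\theta_n)\Big)\Big\|_p=o(n^{1/p-1}).
\end{equation}
If $p=2$, then $H$ is differentiable at $\theta$, with $H'(\theta)=\EE[(h\ell)(X_1-\theta)]$.

Assume in addition $(E.3)$ and $(E.5)$. If $p<2$, then \eqref{eq:main} holds. If $p=2$, the left side of \eqref{eq:main} is $O(n^{-1/2})$, and
\begin{equation}\label{eq:expansion}
\supE\EE\Big|\,\big|S_n(\theta_n)-S_n(\theta)-H'(\theta)(\theta_n-\theta)\big|-M_n(\theta_n)\Big|=o(n^{-1/2}).
\end{equation}

\noindent\textbf{(c)} Suppose that all $\theta_n\in\mathcal E_n$ are $c$-Lipschitz on $G_n$, for a fixed $c<1$. If $p=1$, assume $(X.1)$, and $(H.1)$, $(H.2)$ with $O=\R$ and $g=4f^*$. If $1<p\le2$, assume $(X.2)$ and $(H.3)$. Then
\begin{equation*}
\supE\|\ind_{G_n}M_n(\theta_n)\|_p=o(n^{1/p-1}).
\end{equation*}
\end{theorem}

\begin{proof}
A real Lipschitz function on a subset of $\R^n$ extends to $\R^n$ with the same constant \citep{McShane}. Under $(E.4)$, extend the restriction of $\theta_n$ to $G_n$ in this way, and project its values onto $[-\gamma,\gamma]$. The resulting function $\tau$ is nonexpansive and equals $\theta_n$ on $G_n$. By $(E.1)$, $\|\tau(X)\|_2\to0$. This and all the estimates below are uniform on $\mathcal E_n$.

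\smallskip
\noindent(a) Use Proposition \ref{prop:L1} on $G_n$, and \eqref{eq:off} with $(E.3)$ on $G_n^c$. The last assertion is \eqref{eq:first} applied to $\tau$.

\smallskip
\noindent(b) Let $q\in C_c^1(\R)$ and $Z_q(s)=\sum_i\big(q'(X_i-s)-\EE q'(X_1-s)\big)$. Then
\begin{equation*}
R_n(q)=-\sum_{i\in I}q(r_i)-\int_0^\tau Z_q(s)\,ds.
\end{equation*}
The first term is bounded. Since $Z_q(s)$ is a sum of bounded centered independent variables, $\sup_s\|Z_q(s)\|_4=O(\sqrt n)$. Therefore
\begin{equation*}
\EE\Big(\int_0^\tau Z_q\Big)^2\le\EE\Big[|\tau|\int_{-\gamma}^\gamma Z_q^2\Big]\le2\gamma\,\|\tau\|_2\sup_s\|Z_q(s)\|_4^2=o(n).
\end{equation*}
By Lemma \ref{lem:second}, $\|R_n(h)\|_p\le8n^{1/p}\|h-q\|_{p,\omega}+o(\sqrt n)$. As $C_c^1(\R)$ is dense in $L^p(\omega)$, we obtain $\|R_n(h)\|_p=o(n^{1/p})$. Next, \eqref{eq:first} gives, for every $y>0$,
\begin{equation}\label{eq:max}
\EE\max_{i\notin I}|h(r_i)|^p\le y^p+4n\int_{\{|h|>y\}}|h|^pf^*,
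\end{equation}
so the left side is $o(n)$. Now \eqref{eq:local} follows from \eqref{eq:one.term} with $t=\tau$ and $a=S_n(0)+H(\tau)-H(0)$.

Let $p<2$. Write $h=h_\flat+h_\sharp$, where $h_\flat=h\ind_{\{|h|\le n^{1/p}\}}$. By dominated convergence, $\|h_\flat\|_{2,\omega}=o(n^{1/p-1/2})$ and $\|h_\sharp\|_{1,\omega}=o(n^{1/p-1})$. Using \eqref{eq:H} for $h_\flat$, and $(E.5)$, we get
\begin{equation*}
\EE|S_n(0)-H(0)|+\EE\big[\ind_{G_n}|H(\theta_n)-H(0)|\big]\le O(n^{-1/2})\|h_\flat\|_{2,\omega}+4\|h_\sharp\|_{1,\omega}=o(n^{1/p-1}).
\end{equation*}
Together with \eqref{eq:local}, this bounds the contribution of $G_n$ to \eqref{eq:main}. The contribution of $G_n^c$ is bounded by \eqref{eq:off} and $(E.3)$.

Let $p=2$. By \eqref{eq:H}, the linear functionals $h\mapsto(H(t)-H(0))/t$, $0<|t|\le\gamma$, have norm at most $\sqrt J$ on $L^2(\omega)$. The same is true of $h\mapsto\EE[(h\ell)(X_1)]$. As $t\to0$, the former converge to the latter on $C_c(\R)$, hence on $L^2(\omega)$. This proves the formula for $H'(0)$. Since $H$ is bounded on $[-\gamma,\gamma]$, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
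\begin{equation*}
|H(t)-H(0)-H'(0)t|\le\varepsilon|t|+C_\varepsilon t^2,\qquad|t|\le\gamma.
\end{equation*}
By \eqref{eq:local} and $(E.5)$, the contribution of $G_n$ to \eqref{eq:expansion} is thus $o(n^{-1/2})$. By \eqref{eq:off}, the contribution of $G_n^c$ is at most
\begin{equation*}
\EE\big[\ind_{G_n^c}\big(|H(0)|+B_n(\theta_n)\big)\big]+\PP(G_n^c)^{1/2}\,\big\|S_n(0)-H(0)+H'(0)\theta_n\big\|_2.
\end{equation*}
The last norm is $O(n^{-1/2})$, so this is $o(n^{-1/2})$ as well. This proves \eqref{eq:expansion}. The same norm bound then shows that the left side of \eqref{eq:main} is $O(n^{-1/2})$.

\smallskip
\noindent(c) Here $\tau$ is $c$-Lipschitz. By \eqref{eq:first.c}, inequality \eqref{eq:max} holds for the maximum over all $i$, with $4$ replaced by $1/(1-c)$. This settles the case $p>1$. For $p=1$, apply the same bound to $h_1$, and use $\EE\max_{i\le n}F_{h_0}(X_i)=o(n)$.
\end{proof}

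\begin{remark}\label{rem:contains}
Part (a) contains Theorem 2.6 of \citet{LO}. Under their assumptions, take their $\gamma$, $G_n=\{|\theta_n^\star-\theta|\le\gamma\}$ and $I=\emptyset$. If $h$ is bounded near $0$, take $O=\emptyset$ and $g=0$. Otherwise take $g=C_{\alpha_0}$ and $O=(-a,a)$, where $0<a<\alpha_0$ and $\PP(|X_1-\theta|=a)=0$. Put $h_1=h\ind_O$.

Their conditions (E.1.unif), (E.2.unif) and (E.4.unif) give our $(E.1)$ and $(E.2)$. Their (X.1), (H.1), (H.3) and (H.5).2 give our $(H.1)$, and their (H.2) and (H.4) give our $(H.2)$. Finally, the uniform integrability (E.3.unif) established in their proof implies our $(E.3)$ and the right side of \eqref{eq:iff}.
\end{remark}

\begin{remark}\label{rem:weights}
Since $\omega$ is bounded and integrable, $(H.3)$ holds for all $h\in L^p(\R)+L^\infty(\R)$. If $\log f$ is Lipschitz, as for the Laplace, logistic and Student laws, then $f\le\omega\le Cf$. In that case $(H.3)$ says exactly that $\EE|h(X_1-\theta)|^p<\infty$. The exponents in (b) are those of the ordinary law of large numbers under this moment condition, that is, of the case $\theta_n=\theta$.
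\end{remark}

\begin{remark}\label{rem:clt}
Conditions $(E.3)$ and $(E.5)$ are not needed for convergence in probability. Under the assumptions of (c) with $p=2$, if $\sqrt n(\theta_n-\theta)$ is tight, then \eqref{eq:local} gives
\begin{equation*}
S_n(\theta_n)=S_n(\theta)+H'(\theta)(\theta_n-\theta)+o_{\PP}(n^{-1/2}).
\end{equation*}
The usual correction for an estimated location is therefore valid for every $h\in L^2(\omega)$.
\end{remark}

\section{Examples}\label{sec:examples}

We begin by checking $(E.4)$ for the usual estimators. If $\theta_n^\star$ is $c$-Lipschitz on $G_n$, then so is every $\theta_{n,v}$.

\begin{lemma}\label{lem:estimators}
\begin{itemize}
\item[(i)] Let $\psi$ be nondecreasing and take both positive and negative values. The M-estimator defined as the midpoint of $\sup\{t:\sum_i\psi(x_i-t)>0\}$ and $\inf\{t:\sum_i\psi(x_i-t)<0\}$ is nonexpansive on $\R^n$.
\item[(ii)] The L-estimator $\sum_ic_ix_{(i)}$ is $(\sum_ic_i^2)^{1/2}$-Lipschitz on $\R^n$. The Hodges--Lehmann estimator, the median of $\{(x_i+x_j)/2\}_{i<j}$, is $2^{-1/2}$-Lipschitz on $\R^n$.
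\item[(iii)] Let $\psi$, not necessarily monotone, have a bounded continuous derivative with $\EE\psi'(X_1-\theta)\ne0$. Let $\theta_n^\star$ be a consistent root of $\sum_i\psi(X_i-t)=0$. If $\gamma$ is small, there are sets $G_n$ satisfying $(E.1)$ on which $\theta_n^\star$ has Lipschitz constant $O(n^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both endpoints are nondecreasing in each $x_i$ and translation equivariant. They therefore change by at most $\max_i|x_i-y_i|$ when $x$ is replaced by $y$.

(ii) Sorting does not increase Euclidean distances, which gives the first claim. For the second, each pairwise average changes by at most $|x-y|/\sqrt2$.

(iii) Put $\Psi_x(t)=n^{-1}\sum_i\psi(x_i-t)$ and $b=|\EE\psi'(X_1)|/2$. Let $G_n$ be the set on which $|\theta_n^\star|\le\gamma$ and $|\Psi_x'|\ge b$ throughout $[-\gamma,\gamma]$. For small $\gamma$, the law of large numbers for $\psi'(X_i)$ and for $\sup_{|t|\le\gamma}|\psi'(X_i-t)-\psi'(X_i)|$ gives $\PP(G_n)\to1$. For $x,y\in G_n$,
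\begin{equation*}
b\,|\theta_n^\star(x)-\theta_n^\star(y)|\le|\Psi_x(\theta_n^\star(y))|=|\Psi_x(\theta_n^\star(y))-\Psi_y(\theta_n^\star(y))|\le n^{-1/2}\sup|\psi'|\,|x-y|.\qedhere
\end{equation*}
\end{proof}

For example, let $\theta_n^\star$ be the sample mean and $\theta=\EE X_1$. By Lemma \ref{lem:tail} and Theorem \ref{thm:main}, the law \eqref{eq:law} holds for every $h\in L^1(\R)$ as soon as $X_1$ is integrable and has a bounded density. If the variance and the Fisher information are finite, it holds at the rate $O(n^{-1/2})$ for every $h\in L^2(\R)$.

The largest summand cannot always be ignored, as the example of \citet[Section 3]{LO} shows.

\begin{lemma}\label{lem:median}
Let $X_1$ have density $(4\sigma)^{-1}e^{-|x-\theta|/(2\sigma)}$, and let $\theta_n^\star$ be the sample median, with the two central observations averaged when $n$ is even. Let $h(y)=\sign(y)\log|y|$, with $h(0)=0$, so that $H(\theta)=0$. Then, uniformly in $v\in[0,1]$,
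\begin{equation}\label{eq:median}
\EE|S_n(\theta_{n,v})|=
\begin{cases}
\dfrac1n\log\dfrac1{1-v}+O(n^{-1/2}),&\text{if $n$ is odd and }v<1,\\[2mm]
O(n^{-1/2}),&\text{otherwise.}
\end{cases}
\end{equation}
For each fixed $v\in[0,1]$, $\sqrt nS_n(\theta_{n,v})$ converges in law to a centered normal variable with variance $\pi^2/6+(1-v)^2\kappa^2$, where $\kappa=\EE\log|X_1-\theta|$.
\end{lemma}

\begin{proof}
We apply Theorem \ref{thm:main}(b) with $p=2$, $\gamma=1$ and $G_n=\{|\theta_n^\star|\le1\}$.
\begin{description}
\item[(X.2), (H.3)] Here $\ell=-\sign/(2\sigma)$ and $\EE h(X_1)^2<\infty$; see Remark \ref{rem:weights}.
\item[(E.4)] This follows from Lemma \ref{lem:estimators}(ii).
\item[(E.5)] If $\theta_n^\star>t>0$, then at least $n/2$ observations exceed $t$. With $q=\frac12e^{-t/(2\sigma)}$, symmetry and Chernoff's bound give
\begin{equation*}
\PP(|\theta_n^\star|>t)\le2\big(4q(1-q)\big)^{n/2}\le2e^{-c_\sigma n\min(t,t^2)}
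\end{equation*}
for some $c_\sigma>0$. Integrating against $2t\,dt$ gives $\EE(\theta_n^\star)^2=O(1/n)$.
\item[(E.1), (E.3)] Apply Lemma \ref{lem:tail}(ii) with $\phi=|h|\ind_{[-1,1]}$.
\end{description}
Hence $\EE|S_n(v\theta_n^\star)|=\EE M_n(v\theta_n^\star)+O(n^{-1/2})$, uniformly in $v$.

To evaluate $M_n$, apply the unbounded version of Lemma \ref{lem:first} to $\tau=v\theta_n^\star$. Let $K$ be the set of all indices if $n$ is even, and of all indices except that of the median if $n$ is odd. Almost surely, $w_i\le1/2$ for $i\in K$. Since $h(y)^4\le\phi(y)^4+Cy^2$ and $\phi^4$ is integrable, \eqref{eq:first} gives $\EE\sum_{i\in K}h(r_i)^4=O(n)$. Thus $\EE\max_{i\in K}|h(r_i)|=O(n^{1/4})$.

For odd $n$, the remaining summand is $h((1-v)\theta_n^\star)$. It vanishes if $v=1$. If $v<1$, its absolute value differs from $\log(1/(1-v))$ by at most $|h(\theta_n^\star)|\le\max_i|h(X_i)|$, whose mean is $O(n^{1/4})$. This proves \eqref{eq:median}. It also shows that $\EE M_n(v\theta_n^\star)=o(n^{-1/2})$ for fixed $v$.

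Finally, $H'(0)=-\kappa/(2\sigma)$, and $\theta_n^\star=2\sigma n^{-1}\sum_i\sign(X_i)+o_{\PP}(n^{-1/2})$ by \citet[Theorem 5.23 and Example 5.24]{vdV}. So \eqref{eq:expansion} gives
\begin{equation*}
S_n(v\theta_n^\star)=\frac1n\sum_{i=1}^n\sign(X_i)\big(\log|X_i|-v\kappa\big)+o_{\PP}(n^{-1/2}).
\end{equation*}
The logarithm of an exponential variable has variance $\pi^2/6$, and the central limit theorem applies.
\end{proof}

\begin{remark}
By \eqref{eq:median}, the supremum in \eqref{eq:law} is infinite for all large odd $n$. Lemma 3.1 of \citet{LO}, which asserts \eqref{eq:law} in this example, is therefore valid along even $n$ but not along odd $n$. Their general theorem does not apply here: for odd $n$, the residual $X_1-\theta_n^\star$ has an atom of mass $1/n$ at $0$, so their density condition fails. The intended application to Taylor expansions is unaffected, since \eqref{eq:median} gives $\EE\int_0^1|S_n(\theta_{n,v})|\,dv=O(n^{-1/2})$.
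\end{remark}

Our last example shows that the Lipschitz constant in $(E.4)$ cannot be increased.

\begin{lemma}\label{lem:sharp}
Let $L>1$, $\theta=0$ and $\gamma=1$, and let $X_1$ be uniform on $[0,3]$. There are a nonnegative $h\in L^1(\R)$, estimators $\theta_n$ and sets $G_n$ with the following properties. Conditions $(E.1)$ and $(E.3)$ hold for $\mathcal E_n=\{\theta_n\}$ and $p=1$, each $\theta_n$ is $L$-Lipschitz on $G_n$, and
\begin{equation*}
\EE M_n(\theta_n)\to0,\qquad\limsup_{n\to\infty}\EE|S_n(\theta_n)-H(0)|\ge1.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$ with $1+16\eta\le L$. For integers $n,b\ge2$, put $\lambda_k=b^{-k}$. For $x\in[0,1]^n$, set $\tau_0=0$ and define recursively $\tau_k=x_k-a_k$, where $a_k$ is the point of $\lambda_k\Z$ nearest to $x_k-\tau_{k-1}$ (the smaller one in case of a tie). Let
\begin{equation*}
\Gamma=\{x\in[0,1]^n:|\tau_k-\tau_{k-1}|\le\eta\lambda_k\text{ for all }k\le n\},\qquad G_n=\Gamma\cup\{\textstyle\max_ix_i\ge2\}.
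\end{equation*}
Put $\theta_n=\tau_n$ on $\Gamma$ and $\theta_n=0$ elsewhere. Given $x_1,\ldots,x_{k-1}$, the allowed values of $x_k$ have Lebesgue measure $2\eta$. So $\pi_n=\PP(\Gamma)=(2\eta/3)^n$ does not depend on $b$. On $\Gamma$,
\begin{equation}\label{eq:close}
|\tau_n-\tau_{k-1}|\le2\eta\lambda_k,\qquad1\le k\le n.
\end{equation}

\emph{Lipschitz constant.} Let $x,y\in\Gamma$. If $a_k(x)=a_k(y)$ for all $k$, then $\tau_n(x)-\tau_n(y)=x_n-y_n$. Otherwise, let $k$ be the first index at which they differ. Then $|\tau_{k-1}(x)-\tau_{k-1}(y)|\le|x-y|$, and
\begin{equation*}
\lambda_k\le|a_k(x)-a_k(y)|\le2|x-y|+2\eta\lambda_k.
\end{equation*}
Hence $\lambda_k\le4|x-y|$, and \eqref{eq:close} gives $|\tau_n(x)-\tau_n(y)|\le|x-y|+4\eta\lambda_k\le L|x-y|$. The two parts of $G_n$ are at distance at least $1$, and $|\theta_n|\le1$. So $\theta_n$ is $L$-Lipschitz on $G_n$.

\emph{Residuals.} On $\Gamma$, the last residual $X_n-\theta_n=a_n$ is rational and takes finitely many values. The other residuals are $X_k-X_n+a_n$. Hence there is a constant $C_{n,b}\ge1$ such that
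\begin{equation}\label{eq:Cnb}
\EE\sum_{i=1}^n\phi(X_i-\theta_n)\le C_{n,b}\int\phi
\end{equation}
for all Borel $\phi\ge0$ vanishing on the rationals. Let $A_{n,b}$ be the set of irrational points of $[-1,2]$ that lie within $\lambda_{k+1}$ of $\lambda_k\Z$ for some $1\le k<n$. Its Lebesgue measure is at most $6n/b$. Since $X_k-\tau_n=a_k+\tau_k-\tau_n$, \eqref{eq:close} shows that, almost surely on $\Gamma$, the first $n-1$ residuals lie in $A_{n,b}$.

\emph{The function $h$.} Choose successively $n_1,b_1,n_2,b_2,\ldots$, with $n_j$ increasing, so that $\phi_j=\pi_{n_j}^{-1}\ind_{A_{n_j,b_j}}$ satisfies
\begin{equation*}
\sum_{l<j}\sup\phi_l\le\frac{n_j}j,\qquad\int\phi_j\le2^{-j}\prod_{l<j}C_{n_l,b_l}^{-1}.
\end{equation*}
The first condition holds for large $n_j$, and the second then holds for large $b_j$. Let $h=\sum_j\phi_j$, redefined as $0$ on the null set where the series diverges. By \eqref{eq:Cnb}, the residuals avoid this set almost surely. For $n=n_j$, use the estimator above with $b=b_j$. For other $n$, take $\theta_n=0$ and $G_n=\R^n$.

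Condition $(E.1)$ holds because $\pi_n\to0$ and $\PP(G_n^c)\le(2/3)^n$. Condition $(E.3)$ holds because $\theta_n=0$ off $G_n$ and the averages $S_n(0)$ are uniformly integrable. For $n=n_j$, treating the terms $l<j$, $l=j$ and $l>j$ of $h$ separately on $\Gamma$ gives
\begin{equation*}
\EE M_n(\theta_n)\le\EE M_n(0)+\frac1j+\frac1n+\frac1n\sum_{l>j}2^{-l}\longrightarrow0.
\end{equation*}
On the other hand, $\EE[\ind_\Gamma S_n(\theta_n)]\ge(n-1)/n$. Therefore $\EE|S_n(\theta_n)-H(0)|\ge1-1/n-\pi_nH(0)$, which tends to $1$ along $n=n_j$.
\end{proof}

\end{document}
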